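# The Price of Subset Privacy in Distribution-Free Additive Regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study regression when each profile of $d$ categorical predictors, with boundedly many levels each, is replaced by a set of at least $k$ profiles that contains it. The regression function is additive and bounded on the population, the population distribution is arbitrary, and the subset design is fixed in advance. Optimizing over all designs and estimators, we show that the sample size needed for a fixed small prediction risk is $k^{4/5+o(1)}$. It is $k^{2/3+o(1)}$ if the analyst, but not the designer, knows the population distribution. These rates hold when $k$ grows faster than every power of $d$ and $k\le e^{cd}$ for a small constant $c$. They are attained by an explicit design and an exponential-time estimator. The lower bounds hold for every $k$, up to a polynomial factor in $d$, so hiding each predictor among two or more levels makes the worst-case sample size exponential in $d$. In contrast, polynomially many respondents suffice if each answers one adaptively chosen binary question.

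*Key words and phrases:* anti-concentration, minimax lower bound, optimal design, set-valued data

## 1. Introduction

A respondent who will not disclose a personal record may agree to disclose a set that contains it. This idea underlies subset privacy (Wang and Ding, 2021), whose mechanisms are instances of coarsening at random (Heitjan and Rubin, 1991). A survey planner who adopts it needs to know how the sets should be generated, and how many more respondents are needed as the sets grow.

Wang, Ding and Yang (2023) initiated the study of regression under subset privacy. They proved that subset least squares has prediction risk of order $q/n$ for a model with $q$ parameters. Their bound concerns a known population distribution under which all profiles are comparably likely, and its constant depends on the design. Real categorical predictors are often strongly dependent, and most combinations of their levels never occur. This does no harm with the original data: truncated least squares learns a bounded additive function of $d$ such predictors from $O(d\log d)$ observations under every distribution (Györfi et al., 2002, Theorem 11.3).

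Related results do not settle the set-valued case. Methods for missing predictors assume eigenvalue or norm bounds (Loh and Wainwright, 2012; Hazan and Koren, 2012) or Gaussian predictors (Diakonikolas et al., 2025). Under local differential privacy, least squares with bounded coefficients can be solved without interaction (Smith, Thakurta and Upadhyay, 2017). Chen et al. (2025) characterize the interactive minimax risk under general predictor distributions, also for bounded coefficients. The closest lower bounds are those of Daniely and Feldman (2019) and Dagan and Feldman (2020). They show that non-interactive protocols need exponentially many observations for linear classification and for certain convex losses. To our knowledge, the optimal tradeoff between set size and sample size for distribution-free regression has not been determined.

In this paper, we determine it for additive models. Let $k$ measure the size of the reported sets, and let $K\le\infty$ bound the regression function over all profiles, including those absent from the population. The optimal sample size is governed by

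$$
\min\{K^2,k^{2/3}\}\quad\text{or}\quad\min\{K^4,k^{4/5}\},
$$

according to whether the analyst knows the population distribution or not. For fixed small risk and boundedly many levels, our upper and lower bounds match up to a polynomial in $d$ and an arbitrarily small loss in the exponent. The upper bound requires $k\le e^{cd}$. The lower bound holds for every $k$ and every non-adaptive design.

The exponents come from a dichotomy. If an additive function is small on only a few profiles, random decoys rarely interfere with it. If it is small on many profiles, a sinusoid of the function can be estimated from a record with a few blanks. We prove this by the Fourier method of Esseen (1966) and Halász (1977) for the Littlewood–Offord problem. To show that no design does better, we prove that a random integer-valued additive function has a smooth histogram on any given large set of profiles. We also treat interaction models and adaptive designs.

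## 2. Problem Formulation

### 2.1 Model

**Notation.** Let $\Omega=[p_1]\times\cdots\times[p_d]$, where $2\le p_j\le p_*$, and let $p=|\Omega|$. Elements of $\Omega$ are called profiles. We write $\operatorname{avg}h$ for the unweighted mean of a function over its finite domain. A function is additive if $g(x)=\sum_j g_j(x_j)$. Such functions form a space of dimension $q=1+\sum_j(p_j-1)$. Clipping means projection onto $[-1,1]$. Constants $C$ and $c$ may change from line to line, and depend only on $p_*$ unless stated otherwise.

We observe $n$ independent copies of $(A,Y)$, where $A$ is a set containing $X$ and

$$Y=f(X)+\epsilon .$$

The predictor $X$ has distribution $w$ on $\Omega$. The noise is independent of $X$, with mean zero and an otherwise unknown distribution. The risk of an estimator is $E\{\widehat f(X)-f(X)\}^2$ for a new $X\sim w$. The estimator need not be additive.

**Assumption 1 (Additive model)** *The function $f$ is additive, $|f(x)|\le1$ whenever $w_x>0$, and $\max_{x\in\Omega}|f(x)|\le K$ for a given $K\in[1,\infty]$. The noise variance lies in $(0,1]$.*

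There is no balance or eigenvalue condition on $w$. When $K=\infty$, there is no condition on the coefficients either.

### 2.2 Subset Generating Process

We use the conditional designs of Wang and Ding (2021), applied to the whole profile.

**Definition 1 (Effective cardinality)** *A design is a family $\mu_a\ge0$, indexed by nonempty $a\subseteq\Omega$, with $\sum_{a\ni x}\mu_a=1$ for every $x$. It generates $A$ by $pr(A=a\mid X,Y)=\mu_a\mathbb 1_{X\in a}$. Its effective cardinality is*

$$k(\mu)=p\Big/\sum_a\mu_a .$$

Since $\sum_a\mu_a|a|=p$, a design whose sets all have at least $k$ elements satisfies $k(\mu)\ge k$. The best chance of guessing a uniformly distributed $X$ from $A$ is $1/k(\mu)$. Also, $\log\{p/k(\mu)\}$ is the maximal leakage of Issa, Wagner and Kamath (2020).

Wang, Ding and Yang (2023) require every reported set to have probability $w(a)\ge\delta$. If this holds for even one $w$, then $k(\mu)\ge\delta p$, because $\sum_a\mu_aw(a)=1$.

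**Definition 2 (Sample complexity)** *Let $n_2(k,K,\eta)$ be the least $n\ge1$ for which some design with $k(\mu)\ge k$ and some estimator have risk at most $\eta$ under every model satisfying Assumption 1. Define $n_1(k,K,\eta)$ in the same way, except that the estimator may use $w$. In both cases the design cannot depend on $w$.*

The following design was considered by Wang, Ding and Yang (2023).

**Design 1 (Uniform $k$-card design)** *The set $A$ consists of $X$ and $k-1$ decoys sampled uniformly without replacement from $\Omega\setminus\{X\}$.*

We combine it with a second kind of report.

**Design 2 (Decoy-or-blank design)** *Let $\rho=1/(16p_*)$, and let $k\le e^{\rho d/8}$ be a positive integer. With probability $1/2$, use Design 1. Otherwise, blank each coordinate independently with probability $\rho$. If more than $\rho d/2$ coordinates are blank, report all profiles that agree with $X$ on the remaining coordinates. If not, report $\Omega$.*

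Both branches satisfy Definition 1. Sets from the second branch have more than $k$ elements, so $k(\mu)\ge k$ and $|A|$ identifies the branch. The guarantee concerns the profile as a whole, and individual coordinates may be disclosed.

## 3. Proposed Method

Let $m=1$ if $w$ is known and $m=2$ otherwise, and put

$$T_m=\min\{K,\;k^{1/(2m+1)}\}.$$

We estimate the least squares criterion

$$Q(h)=E\{h(X)^2\}-2E\{Yh(X)\}$$

over a family of candidates $h$ for which this can be done with small variance. Say that a statistic $\widehat h(A)$ *represents $h$ at cost $V$* if $E(\widehat h\mid X=x)=h(x)$ and $E(|\widehat h|^2\mid X=x)\le V$ for every $x$. For additive $g$, let $\phi_g(\xi)=|\operatorname{avg}e^{\mathrm i\xi g}|$.

**Lemma 1** *Under Design 2:*

*(a) every $h:\Omega\to\mathbb C$ is represented at cost $2\max|h|^2+8k\operatorname{avg}|h|^2$;*

*(b) if $g$ is additive and $\phi_g(\xi)>0$, then $e^{\mathrm i\xi g}$ and $e^{2\mathrm i\xi g}$ are represented at cost $22/\phi_g(\xi)$.*

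Part (a) favors functions with small support, and part (b) favors certain sinusoids. The next lemma shows that every additive function falls under one of the two.

**Lemma 2** *Let $g$ be additive, $\eta\in(0,1)$ and $T\ge1$. At least one of the following holds:*

*(a) $\xi^2\phi_g(\xi)\ge T^{-2}$ for some $\xi\in(0,\eta]$;*

*(b) $|\{x:|g(x)|\le2\}|\le 6p/(\eta T)$.*

*If $\max|g|\le K$ with $1\le K<\infty$, and $T=2K/\eta$, then (a) holds.*

Accordingly, with $g$ ranging over additive functions, define

$$
\begin{aligned}
\mathcal W&=\{\xi^{-1}\sin(\xi g):\ 0<\xi\le1,\ \xi^2\phi_g(\xi)\ge T^{-2}\},\\
\mathcal S&=\{\eta\lfloor g/\eta\rfloor\,\mathbb 1_{|g|\le2}:\ g\text{ satisfies Lemma 2(b)}\}.
\end{aligned}
$$

Let $\mathcal W_\eta\subseteq\mathcal W$ be a smallest $\eta$-net in the supremum norm. The candidate family $\mathcal H$ is chosen as follows.

- If $K\ge k^{1/(2m+1)}$, take $T=k^{1/(2m+1)}$ and $\mathcal H=\mathcal W_\eta\cup\mathcal S$.
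- Otherwise, take $T=2K/\eta$ and $\mathcal H=\mathcal W_\eta$.

For each $h\in\mathcal H$, Lemma 1 gives the unbiased statistic

$$\widehat{h^2}(A)-2Y\widehat h(A)\tag{3.1}$$

for $Q(h)$. When $w$ is known, we replace its first term by the exact value $E\{h(X)^2\}$. We estimate $Q(h)$ by a median of block means of (3.1) (Nemirovsky and Yudin, 1983), minimize over $\mathcal H$, and clip the minimizer to obtain $\widehat f$.

**Theorem 1** *Let $k\le\exp\{d/(128p_*)\}$ be a positive integer, $\eta\in(0,1)$ and $m\in\{1,2\}$. Suppose only that $f(X)=E(Y\mid X)$ satisfies $|f(X)|\le1$ and that $E(Y^2\mid X)\le2$, almost surely. Under Design 2, if $n\ge Cd^2\eta^{-7}T_m^{2m}$, then*

$$E\{\widehat f(X)-f(X)\}^2\le\inf_g E\{g(X)-f(X)\}^2+16\eta,$$

*where the infimum is over additive $g$ with $\max|g|\le K$. In particular,*

$$n_m(k,K,\eta)\le Cd^2\eta^{-7}T_m^{2m}.$$

The additive model need not be correct for this result. The search over $\mathcal H$ takes exponential time.

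## 4. Optimality over All Designs

The following theorem is our main result. Its hard instances satisfy the additive model exactly.

**Theorem 2** *Let $m\in\{1,2\}$, $\gamma\in(0,1)$ and $0<\eta\le1/256$. There is a constant $C$, depending only on $\gamma$ and $p_*$, such that for all $d\ge1$, $1\le k\le p$ and $K\in[1,\infty]$,*

$$n_m(k,K,\eta)\ge(Cd)^{-C}\,T_m^{2m-\gamma}.$$

*The same bound holds if respondent $i$ reports $Y_i$ and the output of any finite channel $W_i(z\mid X_i)$, fixed in advance, with $\sum_z\max_xW_i(z\mid x)\le p/k$.*

Theorems 1 and 2 together determine the exponents.

**Corollary 1** *Fix $p_*$ and $0<\eta\le1/256$. Suppose that $d\to\infty$, the integer $k$ satisfies $k\le\exp\{d/(128p_*)\}$, and $\log\min(K,k)/\log d\to\infty$. Then*

$$n_1=\min\{K^2,k^{2/3}\}^{1+o(1)},\qquad n_2=\min\{K^4,k^{4/5}\}^{1+o(1)}.$$

Wang, Ding and Yang (2023) observed in simulations that knowing $w$ improves prediction. Corollary 1 shows that, in the worst case, it changes the exponent. The lower bound also applies to familiar mechanisms.

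**Corollary 2** *Let $K=\infty$ and $w$ be unknown, and fix $\gamma\in(0,4/5)$. Risk at most $1/256$ under Assumption 1 requires $n\ge(Cd)^{-C}k^{4/5-\gamma}$, with $C$ depending on $\gamma$ and $p_*$, where:*

*(a) $k=2^d$ for any product mechanism that hides each predictor among at least two levels;*

*(b) $k=(1-\pi/2)^{-d}$ if each predictor is missing independently with probability $\pi$;*

*(c) $k=\max(1,pe^{-\alpha})$ for any non-interactive $\alpha$-locally differentially private release of $X$ with finite output.*

This does not contradict the $q/n$ bound of Wang, Ding and Yang (2023), because our hard populations violate their balance condition. It shows that some restriction on the population or the coefficients is necessary.

We now describe the main tool. For finitely supported $\nu:\mathbb Z\to[0,\infty)$, write $\Delta\nu(t)=\nu(t+1)-\nu(t)$ and

$$J_m(\nu)=\sum_t\frac{\{\Delta^m\nu(t)\}^2}{\nu(t)+\cdots+\nu(t+m)},\qquad 0/0=0.$$

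This is a discrete Fisher information of order $m$. For $L:\Omega\to\mathbb Z$, let $\nu_a(t)=|\{x\in a:L(x)=t\}|$ be the histogram of $L$ on $a$.

**Proposition 1** *Fix an integer $m\ge1$ and $\gamma\in(0,1)$. There are integers $N\ge2m/\gamma$ and $C_0$, depending only on $m,\gamma,p_*$, with the following property. For every integer $\Lambda\ge C_0d$ and $M=\Lambda^N$, there is a random additive function $L:\Omega\to\{0,\ldots,\Lambda M\}$ such that*

$$EJ_m(\nu_a)\le M^\gamma\,(M+|a|M^{-2m})\qquad\text{for every }a\subseteq\Omega.$$

Our hard populations live on a few consecutive level sets of $L$. A reported set of size $k$ then carries information of order about $M/k+M^{-2m}$. The first term comes from fluctuations of the counts, and the second from the smooth part of the histogram. The two balance at $M=k^{1/(2m+1)}$.

The proof starts from the collision calculation behind the leftover hash lemma (Impagliazzo, Levin and Luby, 1989). That calculation controls only the numerator of $J_m$. Over the integers the histogram is far from uniform, and for an arbitrary set the denominator may nearly vanish. Most of the work goes into controlling it.

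## 5. Interactions and Adaptive Designs

An interaction model of order $m$ consists of sums of functions of at most $m$ predictors each. The exponent of $k$ tends to one as the order grows.

**Theorem 3** *Fix an integer $m\ge1$, $\gamma\in(0,1)$ and $0<\eta\le2^{-m-6}$. In Assumption 1, take $K=\infty$ and replace additivity by the interaction model of order $m$. For every integer $1\le k\le p/2$, whether or not $w$ is known, the sample complexity $n$ satisfies*

$$(Cd)^{-C}k^{2m/(2m+1)-\gamma}\le n\le Cd^{m+1}\eta^{-3}k,$$

*where $C$ depends only on $m,\gamma,p_*$. Design 1 attains the upper bound.*

For additive models, the cost can be avoided if the design may depend on earlier answers.

**Theorem 4** *Under Assumption 1 with $K=\infty$ and $w$ unknown, risk $\eta\in(0,1)$ is attainable with $(Cd/\eta)^C$ respondents, each of whom reports $Y$ and answers one adaptively chosen question of the form "is $X\in a$?". Given the past, each respondent's design has $k(\mu)\ge p/2$.*

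At the same effective cardinality, Theorem 2 requires $p^{4/5-o(1)}$ respondents without adaptation. Theorem 4 adapts known rescaling ideas from robust scatter estimation (Maronna, 1976), outlier removal (Blum et al., 1998) and private regression (Chen et al., 2025). We include it to establish this separation.

## 6. Concluding remarks

In the range of Corollary 1, hiding each profile among $k$ profiles costs $k^{4/5+o(1)}$ observations for additive regression with unrestricted coefficients and population, and a mixture of decoys and blanks is optimal. Knowledge of the population lowers the exponent to $2/3$.

Three questions remain open. First, for $\exp\{d/(128p_*)\}<k\le p/2$, our results only place the exponent between $4/5$ and $1$, or between $2/3$ and $1$ when $w$ is known. Second, the polynomial dependence on $d$ and $1/\eta$ is not sharp. Third, we do not know whether the optimal sample size can be attained in time polynomial in $d$ and $k$.

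## Supplementary Document

### S1. Proofs for Section 3

**Proof of Lemma 1.** First consider Design 1 with $k\le p/2$, which holds in Design 2. Put $\pi=(k-1)/(p-1)\le k/p\le1/2$ and

$$D_h(A)=\frac{\sum_{x\in A}h(x)-\pi\sum_{x\in\Omega}h(x)}{1-\pi}.$$

Then $E(D_h\mid X)=h(X)$. Sampling without replacement has no larger variance than sampling with replacement, so

$$E(|D_h|^2\mid X)\le\max|h|^2+4k\operatorname{avg}|h|^2.\tag{S1}$$

For (a), use $2D_h$ on the decoy branch and $0$ on the other.

For (b), write $e^{\mathrm i\xi g(x)}=\prod_jy_j(x_j)$ with $|y_j|=1$, so that $\phi=\phi_g(\xi)=\prod_j|\operatorname{avg}y_j|$. Let $z_j=y_j$ for all $j$, or $z_j=y_j^2$ for all $j$, and put $\bar z_j=\operatorname{avg}z_j$. Then

$$1-|\bar z_j|^2=\tfrac12\operatorname*{avg}_{v,v'}|z_j(v)-z_j(v')|^2\le4(1-|\operatorname{avg}y_j|^2)\le-8\log|\operatorname{avg}y_j|.$$

Let $B_j$ indicate that coordinate $j$ is not blank, and set

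$$u=\prod_j\left\{\bar z_j+\frac{B_j}{1-\rho}\,\big(z_j(X_j)-\bar z_j\big)\right\}.$$

Given $X$, the factors are independent and $E(u\mid X)=\prod_jz_j(X_j)$. Since $|z_j(v)-\bar z_j|^2\le p_*(1-|\bar z_j|^2)$,

$$E(|u|^2\mid X)=\prod_j\left\{1+\frac{\rho}{1-\rho}|z_j(X_j)-\bar z_j|^2\right\}\le\phi^{-16\rho p_*}=\phi^{-1}.$$

On the blank branch, $u$ is a function of $A$ except on the event $\mathcal E=\{A=\Omega\}$. By the Chernoff bound, $pr(\mathcal E\mid X)\le e^{-\rho d/8}+\rho^d\le2/k$ within this branch. By Cauchy–Schwarz, the missing part $h_0(x)=E(u\mathbb 1_{\mathcal E}\mid X=x)$ satisfies $|h_0|^2\le2/(k\phi)$.

Use $2u\mathbb 1_{\mathcal E^c}$ on the blank branch and $2D_{h_0}$ on the decoy branch. This statistic is unbiased, and by (S1) its second moment is at most $2/\phi+20/\phi$. ∎

**Proof of Lemma 2.** The Fejér kernel

$$\frac1\eta\int_{-\eta}^{\eta}\Big(1-\frac{|\xi|}\eta\Big)e^{\mathrm i\xi u}\,d\xi=\left\{\frac{\sin(\eta u/2)}{\eta u/2}\right\}^2$$

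is nonnegative, and exceeds $2/3$ for $|u|\le2$. Suppose (a) fails. Putting $u=g(x)$ and averaging over $\Omega$ gives

$$\frac{2}{3p}\,|\{|g|\le2\}|\le\frac2\eta\int_0^\eta\phi_g(\xi)\,d\xi\le\frac2\eta\int_0^\infty\min\{1,(\xi T)^{-2}\}\,d\xi=\frac4{\eta T},$$

which is (b). For the last assertion, take $\xi=\eta/K$. Then $\phi_g(\xi)\ge\cos1>1/2$, and (a) follows. ∎

**Proof of Theorem 1.** *Approximation.* Since $g=0$ is a competitor, we may assume $E(g-f)^2\le1$. Then $Eg^2\le4$.

In case (a) of Lemma 2, let $h=\sin(\xi g)/\xi\in\mathcal W$. We have $|h|\le|g|$ and $|h-g|\le\xi g^2/2$. Hence, on the support of $w$,

$$(h-f)^2-(g-f)^2=h^2-g^2+2f(g-h)\le\eta g^2.$$

In case (b), let $h=g\mathbb 1_{|g|\le2}$. Then $(h-f)^2\le(g-f)^2$ on the support. When $\mathcal H$ omits $\mathcal S$, case (a) always applies.

In either case some $h'\in\mathcal H$ is uniformly within $\eta$ of $h$. Since $E(h-f)^2\le5$, we obtain

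$$E(h'-f)^2\le E(g-f)^2+10\eta.\tag{S2}$$

*Size of $\mathcal H$.* A member of $\mathcal S$ is determined by the signs of at most $Cp/\eta$ affine functions of the $q$ coefficients of $g$. Any $\ell$ affine functions on $\mathbb R^q$ have at most $(2\ell+1)^q$ sign patterns. Thus $\log|\mathcal S|\le q\log(Cp/\eta)$.

A member of $\mathcal W$ is determined by $\xi\in[1/T,1]$ and at most $dp_*$ angles $\xi g_j(v)$ modulo $2\pi$. Divide this parameter space into cubes of side $\eta/\{(d+1)T^2\}$, and choose one member of $\mathcal W$ from each cube that contains one. This gives an $\eta$-net. As $T\le2p/\eta$, we conclude that $\log|\mathcal H|\le Cd^2\log(2/\eta)$.

*Variance.* For $h\in\mathcal W$ we have $h^2=\{1-\cos(2\xi g)\}/(2\xi^2)$. By Lemma 1(b), $h$ is represented at cost $C/(\xi^2\phi_g)\le CT^2$, and $h^2$ at cost $C/(\xi^4\phi_g)\le CT^4$. For $h\in\mathcal S$, Lemma 1(a) represents both $h$ and $h^2$ at cost $C\{1+k/(\eta T)\}$.

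The variables $A$ and $Y$ are independent given $X$, and $h^2$ need not be estimated when $m=1$. So, with either choice of $T$, the statistic (3.1) has variance at most $V=C\eta^{-4}T_m^{2m}$.

*Selection.* Use blocks of size $\lceil4V/\eta^2\rceil$ and $\lceil 8\log(|\mathcal H|/\eta)\rceil$ blocks, which the assumed $n$ permits. By the inequalities of Chebyshev and Hoeffding, all medians are within $\eta$ of $Q(h)$ with probability at least $1-\eta$.

Since $Q(h)=E(h-f)^2-Ef^2$, on this event the minimizer has loss at most $2\eta$ above the bound (S2). Clipping does not increase the loss, and bounds it by $4$ on the complementary event. The total excess is at most $16\eta$. Replacing $\eta$ by $\eta/16$ gives the bound on $n_m$. ∎

### S2. Proof of Proposition 1

Here $C$ may depend on $m,\gamma,p_*$. The constant $C_0$ is chosen last, so $\Lambda/d$ may be assumed larger than any such constant.

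We use two elementary facts. First, each term of $J_m(\nu)$ is at most $4^m$ times its denominator, so $J_m(\nu_a)\le C|a|$. Second, $J_m(\nu+\nu')\le J_m(\nu)+J_m(\nu')$ by Cauchy–Schwarz. Splitting $a$ into $\lceil|a|/M^{2m+1}\rceil$ parts, it therefore suffices to prove

$$EJ_m(\nu_a)\le M^{1+\gamma}\qquad\text{when }|a|\le M^{2m+1}.\tag{S3}$$

**Step 1: construction.** Set

$$b=\lceil20m(2m+5)/\gamma\rceil,\quad N=b^2,\quad I=2mb,\quad r=(2m+1)N,\quad R=\Lambda^{20mb}.$$

Then $R^{2m+5}\le M^\gamma$ and $\Lambda^r=M^{2m+1}$.

Let $G_s$ be the law of a sum of $2r+1$ independent uniform variables on $\{0,\ldots,s-1\}$. The uniform mass function has maximum $1/s$, and its first difference has $\ell_1$ norm $2/s$. Hence

$$\|\Delta^jG_s\|_\infty\le2^js^{-j-1},\qquad0\le j\le2r.\tag{S4}$$

Let $L=L_0+\cdots+L_{I-1}$, where $L_i(x)=\sum_j\beta_{ij}(x_j)$. All coefficients $\beta_{ij}(v)$ are independent, and those of $L_i$ have law $G_s$ with $s=M\Lambda^{-9i}$. Then $0\le L\le2d(2r+1)M\le\Lambda M$.

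**Claim.** *Fix $i<I$ and condition on $L_0,\ldots,L_{i-1}$. For every set $a$ with $|a|\le M^{2m+1}$, there is $a'\subseteq a$, determined by $L_i$, such that*

$$E|a'|\le\Lambda^{-b}|a|,\qquad EJ_m(\nu_a)\le EJ_m(\nu_{a'})+MR^{2m+4}.\tag{S5}$$

Apply the claim successively for $i=0,\ldots,I-1$. The final set has expected size at most $\Lambda^{-bI}M^{2m+1}=M$. Thus

$$EJ_m(\nu_a)\le IMR^{2m+4}+CM\le MR^{2m+5},$$

which gives (S3).

It remains to prove the claim. If $|a|<MR^5$, take $a'=\emptyset$. So assume $|a|\ge MR^5$, and write

$$s=M\Lambda^{-9i},\qquad s_j=s\Lambda^{-j}\ \ (1\le j\le9),\qquad L'=L_0+\cdots+L_i,\qquad \tau=|a|/R^2.$$

All these scales are integers and are at least $M\Lambda^{-18mb}$. The later summands satisfy

$$0\le L-L'\le2d(2r+1)s_9\le s_8.$$

For $F\subseteq a$, let $\nu'_F$ be the histogram of $L'$ on $F$.

**Step 2: second moments.** Let $\nu$ be either $\nu_F$ or $\nu'_F$. For finitely supported $\psi$ and $\ell\le r$,

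$$E\|(\Delta^\ell\psi)*\nu\|_2^2\le|F|\,\|\Delta^\ell\psi\|_2^2+4^\ell|F|^2\|\psi\|_1^2\,s^{-2\ell-1}.\tag{S6}$$

To see this, expand the square over pairs $x,x'\in F$. The diagonal pairs give the first term. If $x\ne x'$, the difference of their values contains an independent summand with law $G_s$, so its mass function $g$ also satisfies (S4). Such a pair contributes

$$\sum_{t,u}\Delta^\ell\psi(t)\,\Delta^\ell\psi(u)\,g(u-t).$$

Summation by parts in both variables bounds this by $\|\psi\|_1^2\|\Delta^{2\ell}g\|_\infty$, which proves (S6).

Let $\delta_0$ be the unit mass at zero, and define the smoothing kernel

$$\kappa_h=\delta_0-(\delta_0-G_h)^{*r}.$$

It is supported in $[0,Ch]$, and $\|\Delta^j\kappa_h\|_\infty\le Ch^{-j-1}$ for $0\le j\le r$. The partial sums of $\delta_0-G_h$ are bounded by one and supported in $[0,Ch]$. Hence $\delta_0-\kappa_h=\Delta^r\psi$ for some $\psi$ with $\|\psi\|_1\le Ch^r$. In particular, $\kappa_h*P=P$ for every polynomial $P$ of degree less than $r$.

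Since $|F|\le M^{2m+1}=\Lambda^r$ and $M/s\le R$, (S6) gives

$$E\|\nu-\kappa_h*\nu\|_2^2\le C|F|\quad(h\le s_1),\qquad E\|\Delta^m\nu_a\|_2^2\le CR^{2m+1}|a|.\tag{S7}$$

**Step 3: most locations are flat.** Call $F$ *flat at $t$* if there are $\lambda\in\mathbb R$ and a polynomial $P$ of degree less than $r$ such that

$$\max_{|u-t|\le s_6}|P(u)-\lambda|\le|\lambda|/2,\qquad\sum_{|u-t|\le s_6}|\nu'_F(u)-P(u)|\le\tau.\tag{S8}$$

Call $F$ *regular* if $\|\nu'_F-\kappa_{s_1}*\nu'_F\|_2\le\tau/\sqrt M$. By (S7) and Markov's inequality, a given $F$ is irregular with probability at most $CMR^4/|a|\le C/R$.

We show that a regular $F$ is flat at all but $3rs_5$ points of any interval of $s_2$ consecutive integers. Enlarge the interval by $s_6$ on each side. Let $v=\kappa_{s_1}*\nu'_F$, and let $P$ be the polynomial of degree less than $r$ that interpolates $v$ at the first $r$ points. Summing $\Delta^rv$ a total of $r$ times shows that, throughout the enlarged interval,

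$$|v-P|\le(3s_2)^r\|\Delta^rv\|_\infty\le C|a|\Lambda^{-r}/s_1\le C/s_1.$$

For every $t$ in the original interval, the sum in (S8) is therefore at most $\tau\sqrt{3s_6/M}+Cs_6/s_1\le\tau$.

If $P=0$, take $\lambda=0$. Otherwise, all but $3rs_5$ integers $t$ are at distance at least $s_5$ from every complex root of $P$. For such $t$ and $|u-t|\le s_6$, factoring $P$ gives

$$|P(u)/P(t)-1|\le(1+\Lambda^{-1})^r-1\le1/2.$$

So (S8) holds with $\lambda=P(t)$.

**Step 4: simultaneous failures are rare.** A *node of level $j$*, for $1\le j\le d$, is a nonempty set consisting of all profiles in $a$ with given first $j$ coordinates. The nodes of each level partition $a$. A *sibling of $x$ at level $j$* is a node with prefix $(x_1,\ldots,x_{j-1},v)$, where $v\ne x_j$. Each $x$ has at most $dp_*$ siblings.

Call $x\in a$ *exceptional* if it has $b$ siblings, at distinct levels, none of which is flat at $L'(x)$. We show that

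$$pr(x\text{ is exceptional})\le C\Lambda^{-2b}.\tag{S9}$$

Let $F$ be a sibling of $x$ at level $j$. For $x'\in F$, the difference $L'(x')-L'(x)$ equals $\beta_{ij}(v)-\beta_{ij}(x_j)$ plus a quantity determined by the coefficients of $L_i$ in coordinates after $j$. Regularity is invariant under translation. So the event

$$\mathcal B_F=\{F\text{ is regular and not flat at }L'(x)\}$$

depends only on the coefficients in coordinates $j,\ldots,d$.

Condition on all of these except $\beta_{ij}(v)$. Changing $\beta_{ij}(v)$ translates $\nu'_F$ relative to $L'(x)$. Its mass function is at most $1/s$, and its support is covered by $Cs/s_2$ intervals of length $s_2$. By Step 3, $\mathcal B_F$ has conditional probability at most $Cs_5/s_2=C\Lambda^{-3}$.

Now reveal the coefficients from coordinate $d$ down to coordinate $1$. For $b$ given siblings at distinct levels, all the events $\mathcal B_F$ occur with probability at most $(C\Lambda^{-3})^b$. A union bound gives

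$$pr(x\text{ is exceptional})\le Cd/R+(Cd\Lambda^{-3})^b,$$

which implies (S9).

**Step 5: choice of $a'$.** Divide $\mathbb Z$ into intervals of $s_7$ consecutive integers. A *bin* is the set of $x\in a$ for which $L'(x)$ lies in one such interval. A bin $S$ is *small* if $|S|<|a|/R$. It is *good* if it is not small and some node $F$ with $|F\cap S|\ge|S|/\Lambda$ is flat at some point of its interval. Let $a'$ be the union of the bins that are not good.

There are at most $2\Lambda M/s_7\le2\Lambda^{18mb+1}$ nonempty bins. So the small bins contain at most $\Lambda^{-b}|a|/2$ profiles in total.

Let $S$ be neither small nor good, and put $B=2p_*$. We show that at least $B^{-b-1}|S|$ of its profiles are exceptional. Set $S_0=S$, and let $S_j$ be a largest class of $S_{j-1}$ when it is split by coordinate $j$. Then $|S_j|\ge|S_{j-1}|/p_*$ and $|S_d|=1$.

For $0\le\ell\le b$, let $j_\ell$ be the first index with $|S_{j_\ell}|\le B^{-\ell}|S|$. It exists because $|S|\ge M\ge B^b$. By minimality, $|S_{j_\ell}|\ge2B^{-\ell-1}|S|$. Hence

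$$|S_{j_{\ell-1}}\setminus S_{j_\ell}|\ge B^{-b}|S|,\qquad1\le\ell\le b.$$

This difference is covered by at most $dp_*$ nodes with levels in $(j_{\ell-1},j_\ell]$, each of which is a sibling of every $x\in S_{j_b}$. One of them, say $F_\ell$, satisfies

$$|F_\ell\cap S|\ge B^{-b}|S|/(dp_*)\ge|S|/\Lambda.$$

Since $S$ is not good, no $F_\ell$ is flat anywhere in the interval of $S$. So every $x\in S_{j_b}$ is exceptional, as asserted.

By (S9), $E|a'|\le\Lambda^{-b}|a|/2+C\Lambda^{-2b}|a|\le\Lambda^{-b}|a|$. This is the first part of (S5).

**Step 6: a lower bound near good bins.** Let $S$ be good, with node $F$ flat at a point $t_0$ of its interval. Take $P$ and $\lambda$ from (S8). Summing $P$ over the interval of $S$ gives at least $|F\cap S|-\tau\ge|F\cap S|/2$. Therefore $\lambda>0$ and

$$\lambda s_7\ge|F\cap S|/3\ge|a|/(3R\Lambda)\ge\Lambda\tau.\tag{S10}$$

Put $\kappa=\kappa_{s_7}$, and let $|t-t_0|\le3s_7$. All locations used below lie within $Cs_7\le s_6$ of $t_0$. We have $\kappa*P(t)=P(t)\ge\lambda/2$, and by (S8) and (S10),

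$$|\kappa*(\nu'_F-P)(t)|\le C\tau/s_7\le C\lambda/\Lambda.$$

Next,

$$\kappa*(\nu_F-\nu'_F)(t)=\sum_{x\in F}\{\kappa(t-L(x))-\kappa(t-L'(x))\}.$$

Only profiles with $|L'(x)-t|\le Cs_7$ contribute. By (S8), there are at most $C\lambda s_7+\tau\le C\lambda s_7$ of them. Each contributes at most $Cs_8/s_7^2$ in absolute value, so the sum is at most $C\lambda/\Lambda$ in absolute value.

With $\zeta=\tau/M$, we conclude that

$$\kappa*\nu_F(t)\ge\lambda/4\ge2\zeta\qquad\text{for }|t-t_0|\le3s_7.\tag{S11}$$

This holds for every value of the later summands $L_{i+1},\ldots,L_{I-1}$.

**Step 7: summation.** Divide the terms of $J_m(\nu_a)$ into three groups.

*Terms with denominator at least $\zeta$.* Their sum is at most $\|\Delta^m\nu_a\|_2^2/\zeta$. By (S7), its expectation is at most $CMR^{2m+3}$.

*Terms with denominator below $\zeta$, for which some $x$ in a good bin has $L(x)\in[t,t+m]$.* For that bin, $|t-t_0|\le s_7+s_8+m\le3s_7$. Its node $F$ satisfies (S11), while $\nu_F(t)\le\nu_a(t)<\zeta$. So the term is at most

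$$4^m\zeta\le4^m\{\nu_F(t)-\kappa*\nu_F(t)\}^2/\zeta.$$

Sum this bound over all $t$ and all nodes $F$. Since $\sum_F|F|\le d|a|$, (S7) bounds the expectation by $Cd|a|/\zeta=CdMR^2$.

*The remaining terms.* No profile from a good bin enters them, so each equals the corresponding term of $J_m(\nu_{a'})$.

Adding the three groups gives the second part of (S5). ∎

### S3. Proofs of Theorem 2, Corollary 2 and Theorem 3

**Choosing level sets.** Let $m\ge1$, let $\mu$ have $k(\mu)\ge k$, and take $M$ from Proposition 1 with $M^{2m+1}\le k$. Since $\sum_a\mu_a\le p/k$ and $\sum_a\mu_a|a|=p$, some realization of $L$ satisfies

$$\sum_a\mu_aJ_m(\nu_a)\le p\theta,\qquad\theta=2M^{\gamma-2m}.$$

Fix this $L$, and let $D(t)$ be the contribution of location $t$ to the left side. Consider the inequality

$$\frac{D(t)}\theta+\sum_{i=0}^m\binom mi\nu_\Omega(t+i)\le(2^m+1)\,\nu_\Omega(t).\tag{S12}$$

It holds after summing both sides over $t$. So it holds at some $t$ with $\nu_\Omega(t)>0$. Subtracting this $t$ from $L$, we may assume that $t=0$ and $|L|\le\Lambda M$.

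We now construct two pairs of models. We specify each population by weights on $\Omega$. Let $u_0$ and $u_1$ be the resulting mass functions of $(A,Y)$ before normalization.

**A pair with the same population.** Give $x$ weight $\binom m{L(x)}$ when $0\le L(x)\le m$, and zero otherwise. Let $f_0=P(L)$, where $P$ has degree at most $m$ and $P(i)=(-1)^i$ for $0\le i\le m$. Let $f_1=-f_0$, with no noise for now. Both functions belong to the interaction model of order $m$. For $m=1$, $f_0=1-2L$ is additive.

At $(a,1)$ and at $(a,-1)$, the values of $u_0$ and $u_1$ are, in one order or the other,

$$\mu_a\sum_{i\text{ even}}\binom mi\nu_a(i)\qquad\text{and}\qquad\mu_a\sum_{i\text{ odd}}\binom mi\nu_a(i).$$

Their difference is $\pm\mu_a\Delta^m\nu_a(0)$. Using $(\sqrt u-\sqrt v)^2\le(u-v)^2/(u+v)$, we obtain

$$\|\sqrt{u_0}-\sqrt{u_1}\|_2^2\le2D(0).\tag{S13}$$

**An additive pair with different populations.** Take $m=2$. The following pair is a discrete version of the classical confounding of slope and noise in errors-in-variables models (Reiersøl, 1950).

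| Model | Weights on $L=0,1,2$ | Regression function | Noise |
|---|---|---|---|
| 0 | $2,\,0,\,2$ | $(L-1)/2$ | $\pm1/2$, equally likely |
| 1 | $1,\,2,\,1$ | $L-1$ | none |

All other profiles have weight zero. Both $u_0$ and $u_1$ equal $\mu_a\nu_a(0)$ at $(a,-1)$ and $\mu_a\nu_a(2)$ at $(a,1)$. At $(a,0)$ they equal $\mu_a\{\nu_a(0)+\nu_a(2)\}$ and $2\mu_a\nu_a(1)$, respectively. The difference is $\mu_a\Delta^2\nu_a(0)$, so (S13) holds again.

**The testing argument.** In either pair, each total weight is at least $\nu_\Omega(0)$. For nonzero vectors, $\big\|x/\|x\|-y/\|y\|\big\|\le2\|x-y\|/\|x\|$. Hence, by (S12) and (S13), the laws $P_0,P_1$ of one observation satisfy

$$H^2=\|\sqrt{P_0}-\sqrt{P_1}\|_2^2\le8D(0)/\nu_\Omega(0)\le8(2^m+1)\theta.$$

Add independent $N(0,1/2)$ noise to $Y$ in both models. This does not increase $H^2$, and it puts the noise variances in $(0,1]$. Both regression functions are bounded by one on their populations.

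By (S12), both populations put mass at least $1/(2^m+1)$ on $\{L=0\}$, spread uniformly, and $|f_0-f_1|\ge1/2$ there. So the two losses of any predictor sum to at least $1/\{8(2^m+1)\}$.

If $nH^2\le1/4$, the two sample distributions have total variation distance at most $1/2$. One of the two risks is then at least $1/\{32(2^m+1)\}>2^{-m-6}$. Thus risk at most $2^{-m-6}$ requires

$$n\ge cM^{2m-\gamma},\tag{S14}$$

with $c$ depending only on $m$.

**Proof of Theorem 2.** Let $\Lambda$ be the largest nonnegative integer with $3\Lambda^{N+1}\le T_m$. If $\Lambda<C_0d$, then $T_m\le(Cd)^C$, and the bound follows from $n\ge1$.

Otherwise $M^{2m+1}\le k$. Use the first pair for $m=1$ and the second for $m=2$. In both, $\max|f|\le3\Lambda M\le K$, so Assumption 1 holds. Since $M\ge cT_m^{N/(N+1)}$ and $N\ge2m/\gamma$, (S14) gives $n\ge cT_m^{2m-2\gamma}$, with $c$ now depending also on $\gamma$. Replace $\gamma$ by $\gamma/2$.

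For a general channel $W$, give the analyst both the output $Z$ and a variable $U$ that is uniform on $(0,W(Z\mid X))$. Given $X=x$, the pair has density $\mathbb 1\{u<W(z\mid x)\}$. Hence the set $A=\{x:W(Z\mid x)>U\}$ is sufficient for $X$. It follows a design with $\sum_a\mu_a=\sum_z\max_xW(z\mid x)$.

Finally, $H^2$ is linear in $\mu$ for a fixed pair of models. If respondents use different designs, apply the construction to their average. The sum of the $n$ squared Hellinger distances is then $nH^2$, as before. ∎

**Proof of Corollary 2.** In (a), every set has at least $2^d$ elements. In (b), $k(\mu)=\prod_j(1-\pi+\pi/p_j)^{-1}\ge(1-\pi/2)^{-d}$. In (c), $\sum_z\max_xW(z\mid x)\le e^\alpha$. Apply Theorem 2 with $m=2$. ∎

**Proof of Theorem 3.** For the lower bound, use the first pair with the given $m$, and choose $\Lambda$ as above with $T_m=k^{1/(2m+1)}$.

For the upper bound, use Design 1 and all candidates $\eta\lfloor g/\eta\rfloor\mathbb 1_{|g|\le2}$ with $g$ in the model. The model has dimension at most $Cd^m$. The count of sign patterns in Section S1 bounds the logarithm of the number of candidates by $Cd^{m+1}\log(2/\eta)$. By the bound (S1), the statistic (3.1) has variance at most $Ck$. The selection step in the proof of Theorem 1 completes the argument. ∎

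### S4. Proof of Theorem 4

For $\psi:\Omega\to[0,1]$, the collector draws $V$ uniformly from $(0,1)$ and asks whether $\psi(X)\ge V$. The answer is unbiased for $\psi(X)$. Each question splits $\Omega$ into at most two sets, so $\sum_a\mu_a\le2$. By Chebyshev's inequality, $E\psi(X)$ and $E\{Y\psi(X)\}$ can be estimated from fresh respondents, in number polynomial in the inverse accuracy and the inverse failure probability.

Assume $\eta\le1/10$, and let $\Gamma(x)\in\{0,1\}^q$ be a dummy coding of the additive model. Apply Cramer's rule to a maximal nonsingular submatrix of the matrix with rows $\Gamma(x)^{\mathrm T}$, $w_x>0$. Its determinant is a nonzero integer. This gives $\beta$ with $\beta^{\mathrm T}\Gamma=f$ on the support and $\|\beta\|\le\sqrt q\,q!\le q^q$.

Put $R=q/\eta$ and $\lambda=\eta q^{-2q}$. For an invertible matrix $U$, define

$$z=U\Gamma(X),\qquad\omega=(1+\|z\|^2/R)^{-1},\qquad G=E(\omega zz^{\mathrm T})+\lambda UU^{\mathrm T},$$

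$$\Phi(U)=R\,E\log(1+\|z\|^2/R)+\lambda\operatorname{tr}(UU^{\mathrm T})-\log\det(UU^{\mathrm T}).$$

Then $\Phi(I_q)\le2q$, and $\Phi(U)\ge q\log\lambda$ for all $U$. For a unit vector $v$ and $t>-1$, replacing $U$ by $(I_q+tvv^{\mathrm T})^{1/2}U$ changes $\Phi$ by at most

$$t\,v^{\mathrm T}Gv-\log(1+t),$$

by concavity of the logarithm.

Start from $U=I_q$. The entries of $\omega zz^{\mathrm T}$ and $\omega z$ are bounded by $R$. So polynomially many respondents give an estimate $\widehat G$ that is symmetric and within $\eta$ of $G$ in operator norm. If $\widehat G$ has an eigenvalue below $1/2$, update along its eigenvector with $t=1/2$. Otherwise, if it has one above $2$, update with $t=-1/2$. If neither occurs, stop.

Each update lowers $\Phi$ by at least $1/10$. So there are at most $10q\{2+\log(1/\lambda)\}$ updates, and we impose this cap on the procedure. At termination, the eigenvalues of $G$ lie in $[0.4,2.1]$.

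Let $\theta=(U^{\mathrm T})^{-1}\beta$, so that $f=\theta^{\mathrm T}z$ on the support. Then

$$\theta^{\mathrm T}G\theta=E(\omega f^2)+\lambda\|\beta\|^2\le2,\qquad E(\omega Yz)=G\theta-\lambda U\beta,\qquad\|\lambda U\beta\|^2\le2.1\eta.$$

Estimate $E(\omega Yz)$ to within $\eta$, and multiply by $\widehat G^{-1}$ to obtain $\widehat\theta$. The displayed relations give $\|\widehat\theta-\theta\|^2\le C\eta$. Also, $E(1-\omega)=E(\omega\|z\|^2)/R\le2.1\eta$. Hence the clipped predictor $\widehat\theta^{\mathrm T}z$ has loss at most

$$E\big[\omega\{(\widehat\theta-\theta)^{\mathrm T}z\}^2\big]+4E(1-\omega)\le C\eta.$$

Polynomially many estimates are used, so their total failure probability can be made at most $\eta$ with $(Cd/\eta)^C$ respondents. Failure adds at most $4\eta$ to the risk. Rescaling $\eta$ completes the proof. ∎
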